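\documentclass[12pt,reqno]{article}
\usepackage{amssymb,amsmath,amsthm,fullpage}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\N}{\mathbb{N}}
\newcommand{\cP}{\mathcal{P}}

\begin{document}

\begin{center}
{\LARGE\bf Powers of 3 in Wythoff's game with both\\[.1in]
terminal positions and blocking maneuvers}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study Wythoff's game when a blocking maneuver and additional terminal positions are present at the same time. When two options may be blocked, we describe the $\cP$-positions, up to finitely many, for every finite terminal set. There are exactly three behaviors. The set of $\cP$-positions is semilinear, or it is $3$-automatic but not Fibonacci-automatic, or it is Fibonacci-automatic but not automatic in any integer base. The second behavior occurs for the terminal set $x+y\le 6$. The third occurs only for asymmetric terminal sets.

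When one option may be blocked and the terminal set is $x+y\le\ell$ with $\ell\ge2$, we reduce the game to a game without blocking.
\end{abstract}

\section{Introduction}

In Wythoff's game \cite{Wythoff}, the options of a position $(x,y)\in\N^2$ are the positions $(x-n,y)$, $(x,y-n)$ and $(x-n,y-n)$ in $\N^2$ with $n>0$. A player who cannot move loses. The losing positions, or $\cP$-positions, are recognized by a finite automaton reading Fibonacci representations, so statements about them can be checked with the prover {\tt Walnut} \cite{MRRW,Shallit}. Renard and Rigo \cite{RR} applied this method to two families of variants.

In the game $K^\ell$, every position of the triangle
\[
\Delta_\ell=\{(x,y)\in\N^2\mid x+y\le\ell\}
\]
is terminal. The case $\ell=2$ is due to Komaki, Miyadera and Murakami \cite{KMM1}. For general $\ell$, a recursive solution is given in \cite{RR} and an explicit one in \cite{KMM2}. Such changes have a limited effect. Hu, Sleator and Tsin \cite{HST} proved that if finitely many outcomes are prescribed in Wythoff's game, then the $\cP$-positions agree with a translate of the classical ones, apart from a proportion tending to zero.

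In Larsson's game $W^k$ \cite{Larsson}, the opponent may block up to $k-1$ options before each move. Larsson solved the cases $k=2,3$. In particular, the $\cP$-positions of $W^3$ with $x\le y$ are
\begin{equation}\label{eq:larsson}
(0,0),\qquad (x,2x+1),\qquad (x,2x+2)\qquad(x\ge0).
\end{equation}
For large $k$, Cook, Larsson and Neary \cite{CLN} observed intricate patterns, which they compute with a cellular automaton.

In \cite{RR}, the games $K^1,\dots,K^4$, $W^2$ and $W^3$ are all treated in the Fibonacci numeration system. We ask whether this system still describes the $\cP$-positions when the two modifications are combined. For a finite set $S\subset\N^2$, let $W^k_S$ be the game $W^k$ in which the positions of $S$ have no options. Its set $\cP$ of $\cP$-positions is the unique solution of
\begin{equation}\label{eq:rec}
p\in\cP\iff p\in S\ \text{ or fewer than $k$ Wythoff options of $p$ belong to }\cP .
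\end{equation}
We have not found these games in the literature. The answer to our question is negative, even for a triangle.

\begin{theorem}\label{thm:six}
The $\cP$-positions $(x,y)$ of $W^3_{\Delta_6}$ with $10\le x\le y$ are
\begin{itemize}
\item $(x,2x+2)$, for all $x\ge10$;
\item $(x,2x+1)$, for all $x\ge10$ not of the form $18\cdot3^n-1$;
\item $(36\cdot3^n-1,\ 54\cdot3^n-1)$, for all $n\ge0$.
\end{itemize}
\end{theorem}

Our main result lists the possible behaviors for $k=3$. The line $y=x$ contains finitely many $\cP$-positions, so it suffices to describe
\[
\cP^+=\{(x,y)\in\cP\mid x<y\}\quad\text{and}\quad \cP^-=\{(x,y)\mid (y,x)\in\cP,\ x<y\}.
\]

\begin{theorem}\label{thm:main}
Let $S\subset\N^2$ be finite, and consider $W^3_S$. There are integers $\alpha^\pm$, periodic functions $\pi^\pm:\N\to\mathbb Z$ and sets $Q^\pm\subset\N^2$ such that, up to finitely many elements,
\[
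\cP^\pm=\{(x,2x+\alpha^\pm)\mid x\in\N\}\ \cup\ \{(x,2x+\pi^\pm(x))\mid x\in\N\setminus Y^\mp\}\ \cup\ Q^\pm ,
\]
where $Y^\pm$ is the set of second coordinates of $Q^\pm$. Moreover, one of the following holds.
\begin{itemize}
\item[{\rm(L)}] Both $Q^+$ and $Q^-$ are empty.
\item[{\rm(T)}] Each of $Q^+,Q^-$ is a union of one or two sets $\{(2\gamma3^n+\beta,\ 3\gamma3^n+\beta')\mid n\ge0\}$ with $\gamma>0$.
\item[{\rm(F)}] There are positive rationals $G_n$ with $G_{n+2}=G_{n+1}+G_n$ such that one of $Q^+,Q^-$ has the form $\{(2G_n+\beta,\ G_{n+2}+\beta')\mid n\text{ even}\}$, and the other has this form with $n$ odd.
\end{itemize}
The constants $\gamma,\beta,\beta'$ are rational and may vary from one set to another. All three types occur. Type {\rm(F)} does not occur when $S$ is symmetric in $x$ and $y$.
\end{theorem}

A subset of $\N^2$ is {\em semilinear} if it is definable in $\langle\N,+\rangle$. It is {\em $q$-automatic} (resp.\ {\em Fibonacci-automatic}) if a finite automaton recognizes the base-$q$ (resp.\ Fibonacci) representations of its elements, the two coordinates being read in parallel.

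\begin{corollary}\label{cor:aut}
Let $S$ be finite. The set of $\cP$-positions of $W^3_S$ is semilinear in type {\rm(L)}. It is $3$-automatic but not Fibonacci-automatic in type {\rm(T)}. It is Fibonacci-automatic but not $q$-automatic for any $q\ge2$ in type {\rm(F)}. An automaton recognizing it, in base $3$ or in the Fibonacci system, can be computed from $S$.
\end{corollary}

So each game $W^3_S$ has an automatic proof in the style of \cite{RR}, but the numeration system has to be chosen according to $S$.

Section~\ref{sec:two} deals with $k=2$ and triangular terminal sets. In Section~\ref{sec:ex}, we compute the $\cP$-positions for $k=3$ column by column, keeping track of rows and diagonals as is done in \cite{HST} for the game without blocking. This gives Theorem~\ref{thm:six} and an example of each type. In Section~\ref{sec:orbit}, we encode the deviations from \eqref{eq:larsson} by finitely many tokens. Their motion is classified in Section~\ref{sec:char}, which proves Theorem~\ref{thm:main}. Corollary~\ref{cor:aut} is proved in Section~\ref{sec:aut}. No proof relies on a machine computation.

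\section{A first case: One blocked option}\label{sec:two}

For $m\ge0$, the non-terminal $\cP$-positions of $K^m$ with $x\le y$ are the pairs $(a_n,b_n)_{n\ge0}$, where $(a_n)$ and $(b_n)$ are increasing, partition the integers greater than $m$, and satisfy $b_n=a_n+n+m+1$. See \cite{Wythoff} for $m=0$ and \cite[Thm.~17, Lemma~18]{RR} for $m\ge1$. With one blocked option, a doubled copy of these pairs appears.

\begin{proposition}
Let $\ell\ge2$, and let $(a_n,b_n)$ be the above pairs for $K^{\ell-2}$. The non-terminal $\cP$-positions of $W^2_{\Delta_\ell}$ with $x\le y$ are
\[
(x,2x+1)\ \ (x\ge\ell),\qquad (x,2x-2)\ \ (\ell<x<2\ell),\qquad (2a_n+2\ell,\,2b_n+2\ell)\ \ (n\ge0).
\]
\end{proposition}

\begin{proof}
Let $R$ consist of $\Delta_\ell$, these points and their mirror images. We check \eqref{eq:rec} for $R$. List the last two families in increasing order as $(p_i,q_i)$, and note that $q_i\le2p_i$. The $p_i$, the $q_i$ and the odd integers greater than $2\ell$ partition the integers greater than $\ell$. Hence each column $x\ge\ell$ has exactly two points of $R$, the higher one being $(x,2x+1)$. The differences $q_i-p_i$ are $\ell-1,\dots,2\ell-3$, followed by all larger even integers.

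Let $(x,y)\notin\Delta_\ell$ with $x\le y$. If $x<\ell$ or $y>2x+1$, it has two vertical options in $R$. If $x\ge\ell$ and $y=2x+1$, its only option in $R$ is vertical. Otherwise it has a diagonal option in $\Delta_\ell$ or in the first family. If $(x,y)=(p_i,q_i)$, this is its only option in $R$. If $x$ is not a $p_i$, or if $x=p_i$ and $y>q_i$, there is also a vertical one.

Finally, let $x=p_i$ and $y<q_i$. There is a second diagonal option in $R$, unless $y-x$ is odd and greater than $2\ell-2$. In that case $x$ is even, $y$ is odd, and $((y-1)/2,y)$ is a horizontal option in $R$.
\end{proof}

\section{Two blocked options: First examples}\label{sec:ex}

From now on, $k=3$ and $S$ is finite.

\subsection{Filling a column}

We describe the upper half $y>x$ of the board. The lower half is treated in the same way after transposition, and its data carry a bar. The line $y-x=d$ is called {\em diagonal $d$}. Let
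\[
r_x(y)=\#\{x'<x\mid(x',y)\in\cP\},\qquad \delta_x(d)=\#\{x'<x\mid(x',x'+d)\in\cP\},
\]
and let $h=h(x)$ be the largest $d$ with $\delta_x(d)>0$. Then $r_x(y)=0$ for $y\ge x+h$. The {\em load} of $d$ in column $x$ is $r_x(x+d)+\delta_x(d)$.

\begin{definition}
Fix $M\ge1$. The upper half is {\em normal at $x$} if
\begin{itemize}
\item column $x$ has no terminal position, and no $\cP$-position on the diagonals $0,\dots,M$;
\item $h>M$, $\delta_x(h)=1$, and $\delta_x(d)\ge1$ for $M<d<h$;
\item $r_x(y)\le2$ for all $y\ge x$.
\end{itemize}
A row $y\in[x,x+h)$ is then {\em empty} if $r_x(y)=0$ and {\em double} if $r_x(y)=2$. A diagonal $d\in(M,h)$ is {\em weak} if $\delta_x(d)=1$. A weak diagonal $d$ is {\em open} if the row $x+d$ is empty.
\end{definition}

\begin{lemma}\label{lem:col}
Suppose that both halves are normal at $x$, and let $m=\bar r_x(x)$. The $\cP$-positions of column $x$ in the upper half lie on the following diagonals.
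\begin{enumerate}
\item If $m=2$: on $h+1$ only.
\item If $m=1$: on the least open diagonal (or on $h$ if there is none), and on $h+1$.
\item If $m=0$, let $d_1$ be the least $d>M$ of load at most $2$. If $d_1=h$: on $h$, $h+1$ and $h+2$. Otherwise: on $d_1$, on the least open diagonal greater than $d_1$ (or on $h$ if there is none), and on $h+1$.
\end{enumerate}
Whenever $h$ is not used, it becomes a weak diagonal and $x+h$ becomes an empty row.
\end{lemma}

\begin{proof}
Column $x$ has $m$ $\cP$-positions in the lower half. By \eqref{eq:rec}, $(x,x+d)\in\cP$ if and only if the load of $d$ plus the number of $\cP$-positions below this point is at most $2$. The load is $0$ for $d>h$ and $1$ for $d=h$. For $M<d<h$ it is at least $1$, with equality exactly when $d$ is open. It remains to scan the column upwards.
\end{proof}

\subsection{The triangles $\Delta_5,\dots,\Delta_8$}

Table~\ref{tab} follows directly from \eqref{eq:rec}. At $x=2\ell-2$, both halves are normal with $M=\ell-3$, and there is no empty row. Each of the diagonals $0,\dots,M$ already has three or more $\cP$-positions.

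\begin{table}[ht]
\[
\small
\begin{array}{c|ccccccc|ccc}
\ell&x=\ell-1&\ell&\ell+1&\ell+2&\ell+3&\ell+4&\ell+5&h&\text{weak}&\text{double}\\\hline
5&10&9,12&8,11,14&13,15,16&&&&9&7&-\\
6&12&11,14&10,13,16&15,17,18&17,19,20&&&11&-&17\\
7&14&13,16&12,15,18&17,19,20&19,21,22&23,24,25&&14&13&19\\
8&16&15,18&14,17,20&19,21,22&21,23,24&25,26,27&27,28,29&16&-&21,27
\end{array}
\]
\caption{Ordinates of the non-terminal $\cP$-positions of $W^3_{\Delta_\ell}$ with $x\le y$ and $x\le2\ell-3$, and the state at $x=2\ell-2$.}\label{tab}
\end{table}

\begin{proof}[Proof of Theorem~\ref{thm:six}]
The two halves are identical. Suppose that at some column we have $h=x+1$, no weak diagonal, no empty row, and a single double row $u-1$. This holds at $x=10$ with $u=18$.

By Lemma~\ref{lem:col}, the columns up to $2u-1$ receive the points $(x,2x+1)$ and $(x,2x+2)$, with two changes. Column $u-1$ has $m=2$, so $(u-1,2u-1)$ is missing. Diagonal $u$ becomes weak and row $2u-1$ becomes empty. This diagonal is never open, because $x+u>2u-1$ for $x\ge u$. Column $2u-1$ has $m=0$ and $d_1=u$, so it receives the additional point $(2u-1,3u-1)$. We are then back in the initial situation, with $3u$ in place of $u$.
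\end{proof}

\begin{example}\label{ex:seven}
For $\ell=7$, column $19$ creates the weak diagonal $21$ and the empty row $40$. Diagonal $13$ is open in column $27$. Using it creates the weak diagonal $29$ and the empty row $56$, so diagonal $21$ is open in column $35$, and so on with period $8$. The type is (L), with $\alpha^\pm=3$. We have $\pi^\pm(x)=-14$ if $x\equiv3\pmod 8$, and $\pi^\pm(x)=2$ otherwise.
\end{example}

\begin{example}
For $\ell=8$, the double rows lead to the $\cP$-positions $(33,56)$, $(39,68)$ and $(44,79)$. What remains is the weak diagonal $41$, the empty row $80$ and the double row $79$. From then on, two cycles like the one in the last proof run without meeting. The type is (T), and $Q^\pm$ consists of the points $(2u-2,3u-2)$ with $u=41\cdot3^n$ or $u=81\cdot3^n$.
\end{example}

\subsection{An asymmetric terminal set}

\begin{proposition}\label{pro:fib}
For $S=\Delta_5\cup\{(8,15)\}$, the game $W^3_S$ has type {\rm(F)}.
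\end{proposition}

\begin{proof}
Let $G_{-1},G_0,G_1,\ldots=7,9,16,25,41,\ldots$. Before $x=8$, both halves are as in Table~\ref{tab}. In the upper half, the point $(8,15)$ fills the weak diagonal $7$ and makes row $15$ double. The only $\cP$-position above it is $(8,18)$, so diagonal $9$ becomes weak and row $17$ becomes empty. The lower half then has $m=2$ at $x=15$.

Thus the following holds for $n=0$. At $x=2G_n-1$, one half has the weak diagonal $G_n$ and the empty row $x$. The other has the weak diagonals $G_{n-1},G_{n+1}$ and the empty row $2G_{n+1}-1$. There are no other weak, empty or double lines, and $h=x+1$ in both halves.

Assume this for some $n$. Since $x+G_{n-1}=G_{n+2}-1<2G_{n+1}-1$, the second half has $d_1=G_{n-1}$. It receives the point $(2G_n-1,G_{n+2}-1)$, whose row becomes double. In column $G_{n+2}-1$, the first half therefore gains the weak diagonal $G_{n+2}$ and the empty row $2G_{n+2}-1$. Its diagonal $G_n$ would be open only in column $2G_{n+1}+G_n-1>2G_{n+1}-1$. Hence the statement holds for $n+1$, with the halves exchanged. We get type (F), with $\alpha^\pm=2$, $\pi^\pm=1$ and $\beta=\beta'=-1$.
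\end{proof}

\section{Towards a general description}\label{sec:orbit}

\subsection{Orbits}

We isolate the part of Lemma~\ref{lem:col} that matters for large $x$. We think of $x$ as time.

\begin{definition}
An {\em orbit} consists of an integer $M\ge1$ and two {\em sides}. A bar refers to the side opposite to the one under discussion. Each side has an integer $\eta$ and, at every large time $x$, a set $D\subset(M,x+\eta)$ and disjoint sets $Z,T\subset[x,2x+\eta)$ of integers. At time $x$, each side performs the following steps.
\begin{enumerate}
\item {\em Conversion.} If $x\in\bar Z$, then $d=\min D$ is removed from $D$ and $x+d$ is added to $T$. It is required that $D\ne\emptyset$ and
\begin{equation}\label{eq:req}
Z\cap(x+M,x+d]=\emptyset .
\end{equation}
We call $(x,x+d)$ a {\em conversion point}.
\item {\em Collision.} If $x\notin\bar T$ and some $d\in D$ has $x+d\in Z$, then the least such $d$ is removed from $D$ and $x+d$ is removed from $Z$.
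\item {\em Emission.} If $x\in\bar T$ or a collision took place, then $x+\eta$ is added to $D$ and $2x+\eta$ is added to $Z$.
\end{enumerate}
Afterwards, $x$ is deleted from $Z$ and $T$ on both sides. We also require that every element of $D$ is eventually removed.

The {\em middle point} at time $x$ is $(x,x+d)$ if there is a collision at $d$, and $(x,2x+\eta)$ if there is no emission. There is no middle point when $x\in\bar T$.
\end{definition}

\begin{proposition}\label{pro:orbit}
For a suitable $M$ and all large $x$, the weak diagonals $D$, the empty rows $Z$ and the double rows $T$ of the two halves of $W^3_S$ form an orbit. In each half, the $\cP$-positions of column $x$ are $(x,2x+\eta+1)$ and, when they exist, the middle point and the conversion point.
\end{proposition}

\begin{proof}
{\em Normality.} Take $x_1\ge1$ larger than all coordinates in $S$, and let $M=\max(h(x_1),\bar h(x_1))$. For $x\ge x_1$, the diagonals beyond $h$ have load $0$, so they are used consecutively. Hence $\delta_x(d)\ge1$ for $M<d\le h$. A diagonal has at most $|S|+3$ $\cP$-positions, so the diagonals $|d|\le M$ are eventually unused. From then on, a new $\cP$-position of either half has load $0$ or has a $\cP$-option on its diagonal. It thus has at most one on its row. So for large $x$ we have $r_x(y)\le2$ for all $y\ge x$, in both halves.

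Column $x$ contains exactly three $\cP$-positions. The highest one is now in the upper half and has load $0$, so it is the first on its diagonal. The same holds after transposition. Hence both halves are normal for all large $x$.

{\em Counting rows.} Consider the total number of empty and double rows in the two halves. In Lemma~\ref{lem:col}, using an open diagonal instead of $h$ fills one empty row and creates another. If $m=2$, the opposite half loses the double row $x$, and an empty row is created. If $m=0$, the opposite half loses the empty row $x$. This last loss is compensated only if
\begin{equation}\label{eq:good}
d_1\text{ is weak and }r_x(x+d_1)=1,
\end{equation}
in which case a double row is created. So the total never increases, and eventually \eqref{eq:good} holds whenever $m=0$.

From then on, $h=x+\eta$ with $\eta$ constant, and no diagonal receives a third $\cP$-position. The total number of weak diagonals minus the total number of empty rows is constant. So the number of weak diagonals is bounded, and only finitely many stay weak forever. Increase $M$ beyond these and beyond all diagonals with three or more $\cP$-positions. Start at a time $x_0$ after which the diagonals $|d|\le M$ are unused. Now every $d>M$ with $x+d\in Z$ has load at most $2$, so \eqref{eq:req} holds with $d=d_1$.

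{\em The choice of $d_1$.} It remains to show that $d_1=\min D$ for large $x$. A weak diagonal $d<d_1$ is skipped only if $x+d\in T$. If this double row was created at a time $w\in[x_0,x)$, it was created from a diagonal larger than $d$, so $d$ was already skipped at time $w$. Hence the first skip of $d$ is due to a row that was double at time $x_0$. Only finitely many $d$ are concerned, and they are eventually removed.
\end{proof}

\subsection{Tokens and bursts}

Fix an orbit. All statements below concern sufficiently large times. We write $u\lesssim v$ if $u-v$ is bounded above by a constant depending only on the orbit, and $u\approx v$ if $u\lesssim v\lesssim u$. We write $u\ll v$ if $v-u$ tends to infinity with time.

An emission at time $a$ creates a diagonal $D_a=a+\eta$ and a row $Z_a=2a+\eta$. We call $a$ their {\em label}, and a smaller label is {\em older}. The previous and next labels on the same side are $a^-$ and $a^+$. From now on, the diagonals and rows of a side are the elements of $D$ and $Z$. If $a<b$ and both are present, $D_a$ and $Z_b$ {\em meet} at time $2b-a$. Collisions happen only at such meetings. Of two simultaneous meetings, the one with the older row has priority.

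The $N=|Z|+|\bar T|$ elements of $Z$ and $\bar T$ are the {\em tokens} of the side. This number is constant, since a token moves as follows. When the row $Z_b$ collides, it is emitted again at once. If it never collides, it {\em lands} at time $x=2b+\eta$ and converts some diagonal $\bar D_a$ of the opposite side. It then {\em sleeps} in $\bar T$ until time $x+a+\bar\eta$, when it {\em wakes} and is emitted again. Since every diagonal is eventually removed, the labels of the diagonals present tend to infinity. So do the durations of sleep.

Group the landings of both sides into {\em bursts}, that is, maximal runs in which consecutive landing times differ by at most $M$. As sleeps are long, a token lands at most once in a burst, and bursts have bounded duration. Condition \eqref{eq:req} gives the following rule.
\begin{quote}
(R) If $D_a$ is converted at time $x$, every row $Z_b$ of the same side with $2b\le x+a$ lands in the current burst. This applies in particular if $b\le a$.
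\end{quote}
Finally, let $\kappa=|D|-|Z|$. This number increases by $1$ when a token of the side lands, decreases by $1$ when a token of the opposite side lands, and is otherwise unchanged. So $\sigma=\kappa+\bar\kappa$ is constant.

\begin{lemma}\label{lem:basic}
The following hold on each side.
\begin{enumerate}
\item[{\rm(a)}] When a token lands, every sleeping token of the opposite side has landed in the current burst.
\item[{\rm(b)}] If $D_{a^-}$ is not converted at or before time $2a-a^-$, then $a^+-a\le a-a^-$.
\item[{\rm(c)}] Between bursts, $\kappa\ge0$, and at most $\kappa$ diagonals are older than the oldest row.
\item[{\rm(d)}] If two tokens of the side land in a burst starting at time $z$, then the subintervals of $[z/2,z]$ without emission have bounded length. In particular, if $N\ge2$, the $N$ tokens do not all land in one burst.
\end{enumerate}
\end{lemma}

\begin{proof}
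(a) Let the row $x\in Z$ land, and let $w+d$ have been added to $T$ at a time $w$ in an earlier burst. If this row was present at time $w$, then $x>w+d$ by \eqref{eq:req}. Otherwise $x\ge2w+\eta>w+d$. So $w+d$ has already left $T$.

(b) Suppose there is no emission strictly between $a$ and $2a-a^-$. Then $D_{a^-}$ and $Z_a$ are present at time $2a-a^-$ and meet. Whether or not they collide, there is an emission.

(c) This is clear if there is no row. Otherwise let $Z_b$ be the oldest row. By (R), no diagonal of label at least $b$ has been converted. Each emission from time $b$ on has created one such diagonal and one row of label at least $b$. A collision removing such a diagonal also removes such a row. So at least $|Z|$ diagonals have label at least $b$.

(d) The two rows have labels $a<b$ with $a\approx b\approx z/2$. By (R), no diagonal of label at least $a$ is converted before time $z$. By (b), from time $a$ until time $z$, one never waits more than $b-a$ for the next emission. If all tokens landed in the burst, there would be no emission between $z/2+O(1)$ and $z$.
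\end{proof}

\subsection{Removing a periodic token}

A conversion is {\em high} if it takes one of the two diagonals most recently emitted on its side. Without high conversions, a periodic pattern as in Example~\ref{ex:seven} appears. It can be absorbed into the constant $\eta$.

\begin{lemma}\label{lem:peel}
Suppose that a side has $N\ge1$ and only finitely many high conversions. Then its emission times eventually form a residue class modulo some $g\ge1$. Moreover, there is an orbit with one token fewer which, for large times, has the same conversion points. It also has the same middle points, except on this side at the times outside the residue class.
\end{lemma}

\begin{proof}
As $N\ge1$, there are infinitely many emissions. By Lemma~\ref{lem:basic}(b), a gap between emissions can exceed the previous gap only after a high conversion. So the gaps are eventually constant, say equal to $g$.

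At time $x$, let $a$ be the last label smaller than $x$. Then $D_{a-g}$, $D_a$ and $Z_a$ are present. Put
\[
D'=D\setminus\{D_{a-g},D_a\},\qquad Z'=Z\setminus\{Z_a\},\qquad \eta'=\eta-2g,
\]
and keep all other data. We have $D'\subset(M,x+\eta')$ and $Z'\subset[x,2x+\eta')$. Conversions are not high, so they take $\min D'$, and eventually $T\subset[x,2x+\eta')$. Since $Z_a>x$, the landings are unchanged.

If $x\ne a+g$, nothing wakes or meets on this side, in either system. Let $x=a+g$. Apart from the meetings of $D'$ with $Z'$, the only meeting is that of $D_{a-g}$ with $Z_a$, and it has the lowest priority. There are two cases.
\begin{itemize}
\item A token wakes, or $D'$ meets $Z'$. Then $D_{a-g}$ and $Z_a$ survive, and they enter $D'$ and $Z'$. Their values are $x+\eta'$ and $2x+\eta'$, so this is exactly an emission of the new system.
\item Otherwise $D_{a-g}$ and $Z_a$ collide, and the middle point is $(x,2x+\eta')$. The new system has no emission, so it has the same middle point.
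\end{itemize}
Thus the new system is an orbit with the stated properties.
\end{proof}

\section{A characterization for $W^3_S$}\label{sec:char}

An orbit is {\em reduced} if both sides have infinitely many high conversions. Each side then has at least one token. We first bound the number of tokens, and then solve the remaining cases.

A row {\em passes} a diagonal if they meet without colliding. This requires that another token of the same side wakes at that time, or that an older row collides at that time.

\begin{lemma}\label{lem:few}
In a reduced orbit, either $N=\bar N=1$ and $\sigma\in\{0,1\}$, or $N=\bar N=2$ and $\sigma=0$.
\end{lemma}

\begin{proof}
Suppose first that $N=\bar N=1$. There are no passes, so a side can have a landing in a burst only if $\kappa=0$ just before it. If $\sigma\ge2$, a burst would therefore consist of a single landing and leave $\kappa=1$, $\bar\kappa=\sigma-1\ge1$. No further burst could occur. Hence $\sigma\le1$.

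Now choose a side $H$ with $N\ge\max(2,\bar N)$. Consider a burst, starting at time $z$, that contains a high conversion on $H$.

\smallskip
{\em Step 1: The state after the burst.} Let $a$ be the last label on $H$ before this conversion. By (R) and Lemma~\ref{lem:basic}(a), every token of $H$ other than $Z_a$ lands in the burst. By Lemma~\ref{lem:basic}(d), $Z_a$ is present and does not land in it. By (R), the conversion takes $D_{a^-}$, and $D_a$ is not converted in this burst. So $H$ ends the burst with $D=\{D_a\}$ and $Z=\{Z_a\}$, and its next emission is due to a waking token. This also shows that the newest diagonal of $H$ is never converted, so $D$ is never empty.

Exactly $N-1$ tokens of $H$ land, and $\kappa=0$ after the burst. Since $\kappa\ge0$ before it, at least $N-1$ tokens of $\bar H$ land. By Lemma~\ref{lem:basic}(d), at most $\max(1,\bar N-1)\le N-1$ do. So exactly $N-1$ do, and $\kappa=0$ before the burst as well.

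\smallskip
{\em Step 2: $N=\bar N=2$.} Let the previous burst end at time $w$. Just after it, $\kappa=0$ and $D\neq\emptyset$, so $H$ has an oldest row $Z_e$. By Lemma~\ref{lem:basic}(c), no diagonal is older. So $Z_e$ is the next row of $H$ to land, and
\begin{equation}\label{eq:zw}
z/2\approx e\le w .
\end{equation}
The previous burst contains a landing from $\bar H$, for otherwise it would have left $\kappa>0$. Let this token convert $D_c$. It wakes at a time
\begin{equation}\label{eq:t}
t\approx w+c\gg w,
\end{equation}
and $t\lesssim z$ by Lemma~\ref{lem:basic}(a). The rows landing in the burst at $z$ have labels $\approx z/2\lesssim w$, so this token is not among them. Hence $\bar N=N$, and $\bar H$ has no emission between $w+O(1)$ and $t$. By Lemma~\ref{lem:basic}(d), $N-1\le1$.

So $N=\bar N=2$. Steps 1 and 2 now apply to either side, and a burst has at most one landing from each side. We assume $\sigma\ge1$ and look for a contradiction.

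\smallskip
{\em Step 3: A pass is forced.} Let $\bar Z_{\bar e}$ be the row of $\bar H$ that lands in the burst at $z$, so $\bar e\approx z/2$. Just after time $\max(w,\bar e)$, it is the only row of $\bar H$, its label is the last one, and $\bar\kappa=\sigma$. So at least $\sigma$ older diagonals are present. Each of them meets $\bar Z_{\bar e}$ before time $z$ and must be passed.

Between times $\bar e$ and $z$, the other token of $\bar H$ does not collide as an older row, and it can wake only at time $t$. So all these passes take place at time $t$. Therefore there is just one older diagonal $\bar D_{\bar c}$, we have $\sigma=1$, and
\begin{equation}\label{eq:pass}
2\bar e-\bar c=t .
\end{equation}
By \eqref{eq:zw} and \eqref{eq:t}, this gives
\begin{equation}\label{eq:small}
c+\bar c\approx z-w\lesssim z/2 .
\end{equation}

\smallskip
{\em Step 4: $c=e^-$ and $\bar c=\bar e^{\,-}$.} Consider any pass. If it happens during a burst, neither token of its side lands in that burst, so the burst is a single landing at that very time. In all cases, Lemma~\ref{lem:basic}(c) applies just after the pass. The passing row is then the oldest, and $\kappa\le\sigma=1$. So it has no other older diagonal, and it never collides.

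It follows that a row $Z_b$ can collide only with $D_{b^-}$. Indeed, to reach an older diagonal it would first have to pass $D_{b^-}$, which no row meets earlier and which cannot be converted while an older diagonal is present.

In particular, $D_{e^-}$ and $\bar D_{\bar e^{\,-}}$ never collide. The first is absent after time $w$, so it has been converted. Since $D_c$ is the last diagonal converted on $H$ by then, $e^-\le c$. By (R), $c<e$, so $c=e^-$. The second cannot be converted before $\bar D_{\bar c}$, so the uniqueness in Step~3 gives $\bar c=\bar e^{\,-}$. Thus $\bar D_{\bar c}$ is the diagonal converted on $\bar H$ in the burst at $z$.

\smallskip
{\em Step 5: $2a\gg a^+$ for all labels on both sides.} If $a^+-a\le a-a^-$, then $2a-a^+\ge a^-$, which tends to infinity. Otherwise, by Lemma~\ref{lem:basic}(b), $D_{a^-}$ is taken by a high conversion. Use the above notation for its burst. By Steps 1 and 4, $a^+\approx z+\bar c$. Since $Z_a$ does not land in this burst, (R) gives $2a>z+a^-\ge z+e$. By \eqref{eq:pass},
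\[
2a-a^+\gtrsim e-\bar c\approx\bar e-\bar c=t-\bar e\gg0 .
\]

Steps 4 and 5 yield $2c+2\bar c\gg e+\bar e\approx z$, which contradicts \eqref{eq:small}.
\end{proof}

\begin{lemma}\label{lem:red}
A reduced orbit has finitely many collisions. Up to finitely many elements, the sets of conversion points of its two sides have the form {\rm(T)} if $\sigma=0$ and the form {\rm(F)} if $\sigma=1$.
\end{lemma}

\begin{proof}
If $\sigma=0$, then $\kappa=\bar\kappa=0$ between bursts. By Lemmas~\ref{lem:basic}(d) and \ref{lem:few}, every burst has exactly one landing from each side. Let
\[
\Phi(e,\bar e)=(2e+\bar e+\eta+\bar\eta,\ \ 2\bar e+e+\eta+\bar\eta).
\]
This map preserves $e-\bar e$ and triples $e+\bar e+\eta+\bar\eta$.

\smallskip
{\em Case 1: $N=1$, $\sigma=0$.} After a burst, neither side has a row or a diagonal. The two tokens wake at times $e$ and $\bar e$, land without collision, and wake again at the times $\Phi(e,\bar e)$. The conversion point on the first side is $(2\bar e+\bar\eta,\ 2\bar e+e+\eta+\bar\eta)$, and symmetrically on the other. This is the form (T), with one sequence on each side.

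\smallskip
{\em Case 2: $N=2$, $\sigma=0$.} By Lemma~\ref{lem:basic}(a) and (c), after the $n$th burst a side has one row and one diagonal, with the same label $e_n$. This row lands in the next burst, so $e_n\approx\bar e_n$. The other token wakes at a time $t_n$ before the next conversion on this side. Until that conversion, the labels form the arithmetic progression $e_n,\ t_n,\ 2t_n-e_n,\ldots$, in which every term after the second is due to a collision. We call this {\em round $n$}.

The last term is $e_{n+1}\lesssim2e_n$, and the conversion takes the diagonal labeled by the preceding term $c_n\ge e_n$. Hence
\[
\bar t_{n+1}=2\bar e_n+c_n+\eta+\bar\eta\gtrsim3e_n\gtrsim\tfrac32e_{n+1}.
\]
So $t_n\gtrsim\frac32e_n$ on both sides. A collision in round $n$ requires $2t_n-e_n\lesssim2e_n$. It therefore forces
\[
c_n=t_n\approx\tfrac32e_n,\qquad e_{n+1}\approx2e_n,\qquad \bar t_{n+1}\approx\tfrac74e_{n+1}.
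\]
In that case, the opposite side has no collision in round $n+1$. So $e_{n+2}\approx\bar e_{n+2}\approx\frac74e_{n+1}$, which excludes a collision in that round on the first side too.

If round $m$ has no collision on either side, then $(e_{m+1},\bar e_{m+1})=(t_m,\bar t_m)$ and $(t_{m+1},\bar t_{m+1})=\Phi(e_m,\bar e_m)$. By induction on $m\ge n+1$, the ratios $t_m/e_m$ and $\bar t_m/\bar e_m$ stay within $O(1/e_n)$ of $7/4$ or $12/7$, and there is no further collision, since both numbers exceed $3/2$. So in all cases, eventually $(e_{m+2},\bar e_{m+2})=\Phi(e_m,\bar e_m)$. This is the form (T), with two sequences on each side.

\smallskip
{\em Case 3: $N=1$, $\sigma=1$.} As seen at the start of the proof of Lemma~\ref{lem:few}, a landing requires $\kappa=0$. So bursts are single landings, and they alternate between the sides. Let $e_n$ be the label of the $n$th landing row. After this landing, its side has only the diagonal $D_{e_n}$. The token wakes at a time $e_n+s_n$, before the next landing. The labels on this side then form the progression $e_n,\ e_n+s_n,\ldots,e_{n+2}$, and the next landing converts the diagonal of label $e_{n+2}-s_n$. Computing the waking times gives
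\begin{equation}\label{eq:s}
s_n+s_{n-1}=e_n+e_{n+1}+\eta+\bar\eta,\qquad e_n+s_n\le e_{n+2}\lesssim2e_{n+1},\qquad s_n\gtrsim e_n .
\end{equation}

If this progression involves a collision, then $e_n+2s_n\lesssim2e_{n+1}$, and so $2s_{n-1}\gtrsim3e_n$. On the other hand, \eqref{eq:s} gives $s_{n-1}\lesssim2e_n-e_{n-1}$ and $s_{n-1}\approx e_{n-1}+e_n-s_{n-2}$. Adding these, we get $2s_{n-1}\lesssim3e_n-s_{n-2}\ll3e_n$, a contradiction.

So eventually $s_n=e_{n+2}-e_n$, that is,
\[
e_{n+2}=2e_n+e_{n-1}+\eta+\bar\eta .
\]
Since $X^3-2X-1=(X+1)(X^2-X-1)$, we have $e_n=G_n+(-1)^n\beta-(\eta+\bar\eta)/2$, where $\beta$ and the $G_n$ are rational and $G_{n+2}=G_{n+1}+G_n$. The $n$th conversion point is $(2e_n+\eta,\ e_{n+2})$, where $\eta$ belongs to the side of the landing row. This is the form (F).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We claim that in every orbit, for large times, the conversion points have the form (L), (T) or (F), and the middle points of each side are of the form $(x,2x+\pi(x))$ with $\pi$ periodic. We use induction on the total number of tokens.

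With no token, there is no conversion and no emission, so we have (L) with $\pi=\eta$. For a reduced orbit, Lemma~\ref{lem:red} gives the claim, again with $\pi=\eta$. In any other orbit, some side has a token and only finitely many high conversions. (If one side has no token, the opposite side has no conversion at all.) Apply Lemma~\ref{lem:peel} to this side, and let $\pi'$ be the function given by induction. Then $\pi$ equals $\pi'$ on a residue class modulo $g$ and $\eta$ elsewhere. The opposite side keeps its function. This proves the claim.

Apply the claim to the orbit of Proposition~\ref{pro:orbit}, with $\alpha=\eta+1$ on each side and with $Q^\pm$ the sets of late conversion points. A middle point is missing exactly when $x\in\bar T$, that is, when $x$ is the second coordinate of a conversion point of the opposite side. This gives the description of $\cP^\pm$.

The three types occur by Example~\ref{ex:seven}, Theorem~\ref{thm:six} and Proposition~\ref{pro:fib}. The ratio $y/x$ tends to $3/2$ on $Q^\pm$ in type (T), and to $\phi^2/2$ in type (F), where $\phi$ is the golden ratio. So, up to finitely many elements, $Q^\pm$ is the part of $\cP^\pm$ where $4y<7x$. If $S$ is symmetric, then $Q^+$ and $Q^-$ agree up to finitely many elements, which rules out (F).
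\end{proof}

\section{About automatic proofs}\label{sec:aut}

We use a standard fact \cite{BH,Shallit}. In an integer base and in the Fibonacci system, a relation that is first-order definable from addition and automatic relations is automatic, and its automaton can be computed. In particular, such first-order sentences are decidable.

\begin{proof}[Proof of Corollary~\ref{cor:aut}]
By Theorem~\ref{thm:main}, $\cP$ is definable in $\langle\N,+,Q^+,Q^-\rangle$. This settles type (L). In type (T), the sets $Q^\pm$ are definable from the powers of $3$. In type (F), they are images under rational affine maps of the Fibonacci-automatic set of pairs $(F_{2n},F_{2n+1})$ of Fibonacci numbers. This gives the positive statements.

Suppose that $\cP$ has type (T) or (F) and is automatic in base $\theta=q$, or in the Fibonacci system, in which case we put $\theta=\phi$. Then the infinite set
\[
A=\{x\mid \exists y:\ (x,y)\in\cP,\ x<y,\ 4y<7x\}
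\]
is automatic in the same system. By the pumping lemma, it contains a sequence $(x_i)$ with $x_{i+1}/x_i\to\theta^p$ for some $p\ge1$. Up to finitely many elements, $A$ is the set of first coordinates of $Q^+$.

In type (T), two of any three consecutive terms $x_i$ come from the same sequence $2\gamma3^n+\beta$. So $\theta^p$ or $\theta^{2p}$ is a power of $3$, and $\theta\ne\phi$. In type (F), $\theta^p$ is a positive power of $\phi$, so $\theta$ is not an integer.

Finally, given $S$, enumerate the automata in base $3$ and in the Fibonacci system. For each of them, decide whether the set it recognizes satisfies \eqref{eq:rec}, which is a first-order sentence. The only solution of \eqref{eq:rec} is $\cP$, and we have shown that the search succeeds.
\end{proof}

\section{Conclusions}

Taken separately, the terminal sets $\Delta_\ell$ and the blocking of one or two options lead only to rational slopes and to the golden ratio. Taken together, they can produce powers of $3$. For two blocked options and a finite terminal set, base $3$ and the Fibonacci system are both needed, and they suffice.

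The type of a game is decided during a transient phase, and our proof gives no bound on its length. In particular, we do not know whether infinitely many triangles $\Delta_\ell$ have type (T). It would also be interesting to know which numeration systems, if any, describe the games $W^k_S$ with $k\ge4$.

\bigskip\hrule\bigskip

\noindent 2020 {\it Mathematics Subject Classification}: Primary 91A46; Secondary 11B85, 68Q45.

\noindent {\it Keywords}: Wythoff's game, blocking maneuver, terminal position, numeration system, automatic set.

\end{document}
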